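# A Short Proof of the Mistake Bound for a Slowly Changing Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett showed that a class of VC-dimension $d$ can be predicted with mistake probability $O(d/t+d^{2/3}\gamma^{1/3})$ at trial $t$, if the distribution of examples moves by at most $\gamma$ per trial. We give a short, self-contained proof of his theorem, with its constants, by proving the stronger bound
$$\sqrt{d^2/t^2+4d\gamma}.$$
The strategy is deterministic and does not know $\gamma$. It is read off from one nonzero term of a determinant, and the drift is handled by one telescoping sum. We also give a brief proof of a matching lower bound.

## 1 INTRODUCTION

We study the prediction of a fixed $\{0,1\}$-valued function from independent examples whose distribution is slightly different at each trial. The main theorem of [Bar92], Theorem 15 there, bounds the learning curve for this problem. Our purpose is to prove it as directly as possible, including the combinatorial result that [Bar92] imports from Haussler, Littlestone and Warmuth [HLW94].

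Bartlett's theorem shows that drift of order $\epsilon^3/d^2$ permits mistake probability $\epsilon$. Barve and Long [BL96] obtained $\epsilon^2/(d\log(1/\epsilon))$. Long [Lon99], in the work closest to ours, reached the optimal order $\epsilon^2/d$ with a variant of the one-inclusion graph strategy of [HLW94]. His result also applies to a moving target (see the account in [HKY15]), which we do not treat. The order of our bound is therefore known, and our contribution is the proof.

For a fixed target, the shortest complete proof that we can assemble from earlier work has four stages.

1. Bound the number of edges in every subgraph of the one-inclusion graph. This can be done by induction [HLW94], by shifting [Hau95], or by counting monomials in a basis ([Pab26], building on [HMMS26]).
2. Convert these counts into an orientation of the graph. Repeatedly deleting vertices gives out-degree $2d$, and a matching or flow theorem gives $d$.
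3. Permute the test example through a window of $k$ trials, and bound the drift accumulated across the window.
4. Optimize $k$, subject to its being an integer between $1$ and $t$.

We replace the first two stages by a single observation: a certain linear system, with an unknown for each edge and $d$ equations for each vertex, has only the zero solution. This gives out-degree $d$ with no edge count, induction, subgraphs or matching theorem. We replace the last two stages by a telescoping sum of squares. Only consecutive distributions are compared, and there is no parameter to choose.

The strategy, the statement of Lemma 5 and the idea of exchanging examples come from [HLW94]. Exchanges were used under drift in [Bar92, Lon99]. Linear algebra was applied to shattering by Frankl and Pach [FP83] and Smolensky [Smo97]. Our system resembles those of rigidity theory [Whi88], and extracting distinct representatives from a determinant is classical [Edm67]. We have not found the proof of Lemma 5, or this use of telescoping, in earlier work.

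Section 2 sets out the model. Section 3 proves the upper bound and deduces Bartlett's theorem. Section 4 treats the lower bound, and Section 5 concludes.

## 2 DEFINITIONS AND NOTATION

Let $F$ be a class of functions from $X$ to $\{0,1\}$, and write $F|_U$ for the set of their restrictions to $U\subseteq X$. A finite set $U$ is *shattered* if $F|_U=\{0,1\}^U$. The largest size of a shattered set is $\mathrm{VCdim}(F)$. We regard a subset of $\{0,1\}^n$ as a class of functions on $\{1,\ldots,n\}$. As in [Bar92], all sets that arise are taken to be measurable.

### 2.1 COMPARING DISTRIBUTIONS

**Definition 1** *A sequence $P_1,\ldots,P_t$ of distributions on $X$ is $\gamma$-admissible if $|P_i(A)-P_{i+1}(A)|\le\gamma$ for every event $A$ and every $i<t$.*

For $h:X\to[0,1]$ we have $\int h\,dP=\int_0^1P(h>r)\,dr$. An admissible sequence therefore satisfies
$$\left|\int h\,dP_i-\int h\,dP_{i+1}\right|\le\gamma. \tag{1}$$

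### 2.2 THE DEFINITION OF LEARNING

Examples $x_1,\ldots,x_t$ are drawn independently, $x_i$ from $P_i$, and labelled by a target $f\in F$. A *prediction strategy* $Q$, possibly randomized, receives the first $t-1$ labelled examples and the point $x_t$, and guesses $f(x_t)$.

**Definition 2 (Mistake Bound)** *$\hat M_{Q,F,\gamma}(t)$ is the supremum, over $f\in F$ and $\gamma$-admissible sequences, of the probability that this guess is wrong.*

## 3 UPPER BOUNDS

**Theorem 3** *Let $1\le d=\mathrm{VCdim}(F)<\infty$. There is a deterministic prediction strategy $Q$ such that, for all $t\ge1$ and $\gamma\ge0$,*
$$\hat M_{Q,F,\gamma}(t)\le\sqrt{\frac{d^2}{t^2}+4d\gamma}.$$

**Corollary 4 ([Bar92], Theorem 15)** *For this strategy and $0<\gamma\le1$,*
$$\hat M_{Q,F,\gamma}(t)\le\begin{cases}2d/t+(d^2\gamma/2)^{1/3} & t\le(2d/\gamma)^{1/3},\\[2pt] 4(d^2\gamma)^{1/3} & t>(2d/\gamma)^{1/3}.\end{cases}$$
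*Also, $\hat M_{Q,F,\gamma}(t)<\epsilon$ whenever $t>5d/(2\epsilon)$ and $\gamma<\epsilon^3/(64d^2)$.*

### 3.1 THE PREDICTION STRATEGY

An *edge in direction $i$* of a set $V\subseteq\{0,1\}^n$ is a pair of members of $V$ that differ in coordinate $i$ alone.

**Lemma 5** *If $V\subseteq\{0,1\}^n$ has VC-dimension at most $d$, where $d\ge1$, then each edge can be charged to one of its two ends so that no member of $V$ is charged more than $d$ times.*

**Proof** Let $w_i=(1,i,\ldots,i^{d-1})\in\mathbb R^d$ for $1\le i\le n$. Any $d$ or fewer of these Vandermonde vectors are linearly independent. Introduce a real unknown for each edge. For $v\in\{0,1\}^n$, let $g_i(v)$ be the unknown of the edge at $v$ in direction $i$, or $0$ if there is no such edge. Then $g_i$ vanishes outside $V$ and does not depend on $v_i$. Consider the system
$$\sum_{i=1}^n g_i(v)\,w_i=0\qquad(v\in V), \tag{2}$$
which has $d$ scalar equations for each $v\in V$. We claim that its only solution is zero.

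Suppose there is another. Expand each $g_i$ as its unique multilinear polynomial on the cube,
$$g_i(v)=\sum_{T\subseteq\{1,\ldots,n\}}b_{i,T}\prod_{j\in T}v_j,$$
and note that $b_{i,T}=0$ for $i\in T$. Choose a nonzero coefficient $b_{r,T}$ with $|T|$ as large as possible. Equation (2) holds trivially outside $V$, so we may compare coefficients to get
$$\sum_{i\notin T}b_{i,T}\,w_i=0.$$
This is a nontrivial dependence, so more than $d$ coordinates lie outside $T$.

Give those coordinates arbitrary values in $\{0,1\}$. By the maximality of $T$, the coefficient of $\prod_{j\in T}v_j$ in $g_r$ is still $b_{r,T}\neq0$. Hence $g_r$ is nonzero at some point of the cube with the given values, and that point is in $V$. Thus $V$ shatters more than $d$ coordinates, a contradiction.

The matrix of (2) therefore has independent columns, so it has a nonsingular square submatrix using every column. A nonzero term of that determinant assigns to each edge a different scalar equation in which its unknown occurs. This equation belongs to an end of the edge, and we charge the edge to that end. Each member of $V$ has only $d$ equations. □

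To define $Q$, fix such a charging of $F|_U$ for each finite $U\subseteq X$. Given labelled examples and a test point, let $U$ be the set of all these points, including the test point. Either one member of $F|_U$ agrees with the given labels, or two do and they form an edge. In the first case $Q$ predicts with that member. In the second it predicts with the end to which the edge was *not* charged. (On labels inconsistent with $F$, it predicts $0$.) The order of the labelled examples plays no part.

### 3.2 THE EFFECT OF DRIFT

**Proof (of Theorem 3)** Fix $f\in F$ and a $\gamma$-admissible sequence. Let $a_i$ be the probability that $Q$ errs on $x_i$ when given the other $t-1$ examples with their labels. We must bound $a_t$.

For a fixed sample, these $t$ predictions all use the same set $U=\{x_1,\ldots,x_t\}$. An error on $x_i$ requires that $x_i$ occur only once in the sample, and that an edge in direction $x_i$ be charged to $f|_U$. So at most $d$ of the predictions are wrong, and
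$$a_1+\cdots+a_t\le d. \tag{3}$$

Now fix $i<t$. Let $h(y,z)$ be the probability, over the examples $x_j$ with $j\ne i,i+1$, that $Q$ errs on $z$ when given those examples and $y$, all labelled by $f$. Since $Q$ ignores order,
$$a_{i+1}=\iint h(y,z)\,dP_i(y)\,dP_{i+1}(z),\qquad a_i=\iint h(y,z)\,dP_{i+1}(y)\,dP_i(z).$$
By (1), each is within $\gamma$ of $\iint h\,dP_i\,dP_i$. Therefore
$$a_{i+1}-a_i\le2\gamma. \tag{4}$$

By (3), some $a_m$ is at most $d/t$. Using (4) and then (3),
$$a_t^2=a_m^2+\sum_{i=m}^{t-1}(a_{i+1}-a_i)(a_{i+1}+a_i)\le\frac{d^2}{t^2}+2\gamma\cdot2d.\qquad\square$$

**Proof (of Corollary 4)** Write $M=\hat M_{Q,F,\gamma}(t)$. If $t\le(2d/\gamma)^{1/3}$, then $\gamma\le2d/t^3$, so Theorem 3 gives $M\le(d/t)\sqrt{1+8/t}$. This is at most $2d/t$ for $t\ge3$. For $t\le2$ we have $M\le1\le2d/t$ anyway.

For the other two claims, put $\rho=(d^2\gamma)^{1/3}$. Since $\gamma\le d$, we have $d\gamma\le\rho^2$, and so $M\le d/t+2\rho$. If $t>(2d/\gamma)^{1/3}$, then $d/t<\rho$ and $M<3\rho$. Under the conditions involving $\epsilon$, we get $M<2\epsilon/5+\epsilon/2<\epsilon$. □

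## 4 LOWER BOUNDS

For completeness we show that Theorem 3 has the right order. The construction is that of [Bar92], Theorem 18, with one point removed. Specifying the final probability mass, instead of the duration of the drift, avoids rounding and lets one calculation cover both parts of the learning curve.

**Theorem 6** *Let $2\le d=\mathrm{VCdim}(F)<\infty$. For every strategy $Q$, every $t\ge1$ and every $\gamma>0$,*
$$\hat M_{Q,F,\gamma}(t)\ge\max\left\{\frac1{2e}\min\Big(1,\frac{d-1}{t}\Big),\ \frac14\min\Big(1,\sqrt{(d-1)\gamma}\Big)\right\}.$$

**Proof** Put $k=d-1$, take a shattered set $\{z,y_1,\ldots,y_k\}$, and fix $0<p\le1$. Let $P_j$ spread the mass $p_j=\max\{0,p-(t-j)\gamma\}$ evenly over $y_1,\ldots,y_k$, and put the rest on $z$. This sequence is $\gamma$-admissible.

Draw the target uniformly from $2^d$ functions realizing all labellings of the shattered set. When $x_t$ has not appeared before, its label is a fair coin independent of what $Q$ sees. Counting only the cases $x_t\ne z$ gives
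$$\hat M_{Q,F,\gamma}(t)\ge\frac p2\prod_{j<t}\Big(1-\frac{p_j}{k}\Big).$$
For $p=\min(1,k/t)$, each of the $t-1$ factors is at least $1-1/t$, so the product is at least $1/e$. For $p=\min(1,\sqrt{k\gamma})$,
$$\sum_{j<t}p_j\le\int_0^{p/\gamma}(p-r\gamma)\,dr=\frac{p^2}{2\gamma}\le\frac k2,$$
so the product is at least $1-\sum_{j<t}p_j/k\ge1/2$. □

For $d\ge3$, this gives Bartlett's lower bounds: $(d-1)/(2et)$ when $t\ge d-1$, and $\sqrt{\gamma(d-2)}/(4e)$ when $\gamma(d-2)\le e^2$. These two restrictions are not stated in [Bar92], but some restriction is needed, since both expressions can otherwise exceed $1$.

## 5 CONCLUSIONS

The upper bound rests on two facts about the leave-one-out mistake probabilities: they sum to at most $d$, and each exceeds its predecessor by at most $2\gamma$. One linear system gives the first fact, and one exchange of neighbouring examples gives the second.

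For $d\ge2$, Theorems 3 and 6 show that a single strategy attains the optimal order $\min\{1,d/t+\sqrt{d\gamma}\}$ for all $t$ and $\gamma$. A mistake bound below $\epsilon\le1/4$ is eventually achieved if $\gamma<\epsilon^2/(4d)$, and is impossible if $\gamma\ge16\epsilon^2/(d-1)$. We have not tried to close the gap between these constants.
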